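\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dual}[1]{\lVert #1\rVert_\star}

\title{The Implicit Bias of Muon and Adam\\ Beyond Smoothness and Directional Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gronich and Vardi showed that Muon and Adam reach KKT points of a max-margin problem on homogeneous models, provided that the model is smooth and the parameter direction converges. We remove both assumptions for the flows of Muon, Signum and all other momentum steepest descent methods. On ReLU networks, as on smooth ones, a small loss and momentum at a single time imply that the margin converges and that every directional limit point is a KKT direction. The proof rests on an exactly monotone margin, and it permits larger learning rates, up to a threshold whose constant is sharp. For Adam and Muon-Adam on smooth definable models we remove directional convergence, in both continuous and discrete time. Two counterexamples complete the picture. On a ReLU model, Adam can converge to a non-KKT direction with an arbitrarily small fraction of the optimal $\ell_\infty$ margin. On a smooth model, the direction of Muon can oscillate forever.
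\end{abstract}

\section{Introduction}

An overparameterized network can fit its training set in many ways, and the optimizer decides which fit is returned. For gradient flow on homogeneous classifiers, this \emph{implicit bias} has a precise description. Once the loss is small at one time, every limit point of the parameter direction is a KKT direction of the $\ell_2$ max-margin problem (Lyu and Li, 2020). That theorem covers ReLU networks and assumes nothing about the later trajectory.

Less is known for momentum methods such as Adam (Kingma and Ba, 2015), Signum (Bernstein et al., 2018) and Muon (Jordan et al., 2024). Gronich and Vardi (2026a) identified the relevant margins on $L$-homogeneous models. They assume that the model is $C^1$, that $\theta_t/\norm{\theta_t}$ converges to a direction of positive margin, and that the learning rate is $o(t^{1/L-1})$. They ask whether the bias persists on ReLU networks, and whether directional convergence can be proved.

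We answer the first question, positively for Muon and negatively for Adam. We answer the second negatively for Muon, and show that neither optimizer needs directional convergence. Our contributions are as follows.
\begin{enumerate}
\item The theorem of Lyu and Li extends to the flow of every momentum steepest descent method, for every norm and on non-smooth models (Theorem~\ref{thm:msd}). Its hypothesis on the trajectory concerns a single time and is also necessary. Its learning rate threshold is sharp, including the constant (Proposition~\ref{prop:sharp}).
\item On smooth definable models, all directional limit points of Adam and Muon-Adam are KKT directions if the margin and the norm stay away from zero. This holds also for the discrete algorithms, including Muon (Theorem~\ref{thm:adam}).
\item Adam's $\ell_\infty$ bias fails without smoothness, even when the direction converges (Theorem~\ref{thm:relu}). Muon's direction need not converge, even on a smooth semialgebraic model (Theorem~\ref{thm:osc}).
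\end{enumerate}

\subsection*{Related Work}

Margin maximization on linear models was proved by Soudry et al.\ (2018) for gradient descent and by Gunasekar et al.\ (2018) for steepest descent. On homogeneous models, Lyu and Li (2020) introduced the monotone soft margin, and Ji and Telgarsky (2020) added directional convergence under definability. Tsilivis et al.\ (2025) treated steepest descent for general norms, and Schechtman and Schreuder (2025) treated stochastic subgradient descent. These results do not involve momentum.

Zhang et al.\ (2024) and Fan et al.\ (2025) determined the bias of Adam and Muon on linear models. There the bias can be altered by batching (Baek et al., 2025; Li et al., 2026) or by inexact orthogonalization (Wu et al., 2026). The work closest to ours is Gronich and Vardi (2026a), whose setting we adopt. Its sequel (Gronich and Vardi, 2026b) studies Adam with larger learning rates $\eta\asymp t^\alpha$. For $\alpha>1/L-1/2$ it shows, on possibly non-smooth models, that all directional limit points are KKT for a trajectory-dependent weighted $\ell_2$ norm, assuming loss decay and a margin bounded below. Its $\ell_\infty$ results still assume directional convergence of the parameters or of the gradients.

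Our proofs borrow several ideas. Adding a kinetic term to the loss is standard for Hamiltonian methods (Maddison et al., 2018). Our energy \eqref{eq:E} adapts the Lyapunov function found for Lion-$\mathcal K$ and Muon \emph{with weight decay} by Chen et al.\ (2024, 2025), with their fixed constraint ball replaced by a growing one. Combining a Lyapunov function with a Sard property follows Bena\"im et al.\ (2005) and Davis et al.\ (2020).

The model in Theorem~\ref{thm:relu} is a variant of a function of Karimireddy et al.\ (2019). Parshakova et al.\ (2026) built on that function to show that \emph{discrete} Muon with fixed momentum can fail on non-smooth convex problems; see also Lai et al.\ (2026). Our counterexample is not a discretization effect, and the Signum flow succeeds on it.

\section{Preliminaries}

\subsection{Setting and Notations}

The training set is $(x_i,y_i)$, $i\in[n]$, with $y_i=\pm1$. For a model $f(x;\theta)$ with $\theta\in\R^p$, put
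\[
z_i(\theta)=y_if(x_i;\theta),\qquad q(\theta)=\min_i z_i(\theta),\qquad \Lc(\theta)=\sum_i\ell(z_i(\theta)).
\]
We use the losses of Gronich and Vardi (2026a): $\ell=e^{-\varphi}$, where $\varphi\in C^2(\R)$ is convex, $\varphi'>0$, and $\varphi',\varphi''$ are bounded. Let $\Phi=\sup\varphi'$. The exponential and logistic losses both have $\Phi=1$.

The dual of a norm $\norm\cdot$ is $\dual\cdot$, and $\partial$ is the Clarke subdifferential. We write $F\lesssim G$ if $F\le CG$ for a constant $C$ and all large $t$. Relations involving time derivatives hold almost everywhere. To avoid minus signs, $g_t$ denotes a measurable choice of \emph{negative} subgradient:
\[
g_t=\sum_i|\ell'(z_i(\theta_t))|\,h_{i,t},\qquad h_{i,t}\in\partial z_i(\theta_t).
\]
Every element of $-\partial\Lc(\theta_t)$ has this form.

\subsection{Optimizers}

For $c>0$, define the moving average and its bias correction by
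\[
A_c[F](t)=\int_0^tce^{-c(t-s)}F_s\,ds,\qquad \hat A_c[F]=A_c[F]/A_c[1].
\]
The schedule $\eta>0$ is always locally bounded, with $\tau(t):=\int_0^t\eta\to\infty$. Trajectories are locally absolutely continuous on $[0,\infty)$.

\paragraph{Momentum steepest descent (MSD).} With $m_t=A_c[g](t)$,
\[
\dot\theta_t=\nu_tu_t,\qquad u_t\in\arg\max_{\norm u\le1}\ip u{m_t},\qquad
\nu_t=\begin{cases}\eta(t)&\text{(normalized)},\\ \eta(t)\dual{m_t}&\text{(unnormalized)}.\end{cases}
\]
Heavy-ball momentum is the unnormalized $\ell_2$ case, and Signum is the normalized $\ell_\infty$ case. Muon, with exact orthogonalization, replaces the momentum $U\Sigma V^\top$ of each weight matrix by $UV^\top$. It is the normalized case for $\norm W_{\rm msp}$, the largest spectral norm among the matrices.

\paragraph{Adam.} For $c_1\ge c_2>0$, with coordinatewise operations and $0/0=0$,
\[
\dot\theta_t=\eta(t)u_t,\qquad u_t=\hat A_{c_1}[g](t)\big/\sqrt{\hat A_{c_2}[g^2](t)}.
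\]
\emph{Muon-Adam} splits $\theta=(W,\theta^A)$. It runs Adam on $\theta^A$ with schedule $\eta$, and Muon on $W$ with schedule $\eta_M\eta$, for any constant $\eta_M>0$ and any momentum rate.

\paragraph{Discrete time.} The iteration is $\theta_{k+1}=\theta_k+\nu_ku_k$, with $\nu_k=\eta_k$ for Adam. The average $A_c[F]$ becomes $(1-\beta)\sum_{j=0}^k\beta^{k-j}F_j$ with $\beta=e^{-c}$. Conditions on the schedule refer to $\eta(t)=\eta_{\lfloor t\rfloor}$. Time is continuous unless we say otherwise.

\subsection{Assumptions}

Each result states which of the following it uses.

\paragraph{Model assumptions.}
\begin{description}
\item[(M1)] Each $z_i$ is locally Lipschitz and admits a chain rule: along any absolutely continuous curve, for almost every $t$, $\frac d{dt}z_i(\theta_t)=\ip h{\dot\theta_t}$ for all $h\in\partial z_i(\theta_t)$.
\item[(M1-Smooth)] Each $z_i$ is $C^1$.
\item[(M2)] For some $L\ge1$, $z_i(r\theta)=r^Lz_i(\theta)$ for all $r>0$, all $\theta$ and all $i$.
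\item[(M3)] The $z_i$ and the norm are definable in a common o-minimal structure.
\end{description}
Locally Lipschitz, Whitney $C^1$-stratifiable functions satisfy (M1) (Davis et al., 2020, Theorem 5.8). Thus bias-free ReLU networks satisfy (M1) and (M2). Assumption (M3) covers networks built from powers of ReLU, together with the $\ell_2$, $\ell_\infty$ and spectral norms.

\paragraph{Learning rate assumptions.} Let $\gamma^*=\max_{\norm\xi\le1}q(\xi)$.
\begin{description}
\item[(LR1)] $\eta$ is non-increasing.
\item[(LR2)] $\Phi\gamma^*\limsup_{t\to\infty}L\eta\tau^{L-1}<c$.
\item[(LR3)] $\eta\tau^{L-1}\to0$.
\end{description}
The condition $\eta=o(t^{1/L-1})$ implies (LR3), which implies (LR2). Condition (LR2) also admits $\eta_0(1+t)^{1/L-1}$ whenever $\Phi\gamma^*(L\eta_0)^L<c$.

\paragraph{Trajectory assumption.} The margin is $\gamma(\theta)=q(\theta)/\norm\theta^L$. Among our main results, only Theorem~\ref{thm:adam} uses the following.
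\begin{description}
\item[(T)] $\liminf\norm{\theta_t}>0$ and $\liminf\gamma(\theta_t)>0$.
\end{description}

\subsection{Margin Maximization and KKT Conditions}

The max-margin problem is
\begin{equation}\label{eq:P}
\min_\theta\ \tfrac12\norm\theta^2\quad\text{subject to}\quad z_i(\theta)\ge1\ \text{ for all }i.
\end{equation}
A feasible $\theta$ is a \emph{KKT point} if $\sum_i\lambda_ih_i\in\partial\frac12\norm\theta^2$ for some $h_i\in\partial z_i(\theta)$ and $\lambda_i\ge0$ with $\lambda_i(z_i(\theta)-1)=0$. A \emph{KKT direction} is a unit vector $\xi$ with $q(\xi)>0$ for which $\xi/q(\xi)^{1/L}$ is a KKT point.

\section{Results}

\subsection{Momentum Steepest Descent, Muon and Muon-Signum}

The total energy of an MSD trajectory is
\[
H_t=\Lc(\theta_t)+K_t,\qquad
K_t=\begin{cases}\eta(t)\dual{m_t}/c&\text{(normalized)},\\ \eta(t)\dual{m_t}^2/(2c)&\text{(unnormalized)}.\end{cases}
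\]

\begin{theorem}\label{thm:msd}
Let $\theta_t$ follow normalized or unnormalized MSD for any norm. Assume (M1), (M2), (LR1), and in the normalized case (LR2). The following are equivalent.
\begin{enumerate}
\item[(i)] $H_{t_0}<\ell(0)$ for some $t_0\ge0$.
\item[(ii)] $\liminf q(\theta_t)>0$.
\item[(iii)] The loss tends to $0$, the margin $\gamma(\theta_t)$ converges to some $\gamma_\infty>0$, and every limit point of $\theta_t/\norm{\theta_t}$ is a KKT direction of \eqref{eq:P}.
\end{enumerate}
When they hold, $\norm{\theta_t}\sim\int_0^t\nu$ and $\log(1/\Lc(\theta_t))\sim\Phi\gamma_\infty(\int_0^t\nu)^L$.
\end{theorem}

Condition (i) is the small-loss condition of Lyu and Li with the kinetic term added. Condition (ii) concerns the unnormalized outputs, so a positive limiting margin is a conclusion here and not a hypothesis. In the unnormalized case, any constant learning rate is allowed.

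The unit ball of a maximum of block norms is the product of the blocks' unit balls. Blockwise normalized MSD is therefore normalized MSD, and we obtain the following.

\begin{corollary}
Consider a bias-free ReLU network of any depth, and assume (LR1), (LR2) and (i). Then (iii) holds for Muon with $\norm\cdot_{\rm msp}$ and for Signum with $\norm\cdot_\infty$. It also holds with $\max\{\norm W_{\rm msp},\norm{\theta^S}_\infty\}$ when Muon on $W$ and Signum on $\theta^S$ share a schedule and a momentum rate.
\end{corollary}

\subsection{Adam and Muon-Adam}

\begin{theorem}\label{thm:adam}
Let $\theta$ follow one of the following, in continuous or discrete time:
\begin{enumerate}
\item[(a)] Adam, with $\norm\theta=\norm\theta_\infty$;
\item[(b)] Muon-Adam, with $\norm\theta=\max\{\eta_M^{-1}\norm W_{\rm msp},\norm{\theta^A}_\infty\}$;
\item[(c)] normalized or unnormalized MSD, with its own norm.
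\end{enumerate}
Assume (M1-Smooth), (M2), (M3), (LR3), (T), and in cases (a) and (b) also (LR1). Then conclusion (iii) of Theorem~\ref{thm:msd} holds. If $\theta_t/\norm{\theta_t}$ converges, (M3) may be dropped.
\end{theorem}

In continuous time, the last sentence recovers the theorems of Gronich and Vardi (2026a) on momentum methods. In particular it covers their non-monotone MSD schedules, which Theorem~\ref{thm:msd} excludes.

\section{Necessity of the Assumptions}

First, Theorem~\ref{thm:msd} has no analogue for Adam. Take one sample, $\theta=(a,b,d)$, and the $1$-homogeneous ReLU model
\begin{equation}\label{eq:relu}
z(\theta)=\eps^2d+\eps(a+b)-(a-b)_+-(b-a)_+.
\end{equation}

\begin{theorem}\label{thm:relu}
There is an absolute constant $\eps_0>0$ with the following property. Let $0<\eps<\eps_0$ and $c_1\ge c_2>0$, and let $\eta(t)=\eta_0(1+t)^{-\alpha}$ with $\eta_0>0$ and $0<\alpha\le1$. Whenever $a_0-b_0$ is large enough, Adam on \eqref{eq:relu} with the exponential loss has a unique trajectory. Along it, $\Lc\to0$ and
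\[
\theta_t/\norm{\theta_t}_\infty\to\Big(\tfrac{\eps}{\sqrt{1+\eps^2}},\ \tfrac{\eps}{\sqrt{1+\eps^2}},\ 1\Big).
\]
This is not a KKT direction for $\ell_\infty$, and its margin lies in $(0,\frac32\eps\gamma^*]$. If also $z(\theta_0)>0$, then Signum from the same point converges in direction to the maximizer $(1,1,1)$.
\end{theorem}

Apart from smoothness, this example meets every hypothesis of the Adam theorem of Gronich and Vardi (2026a).

Next, ``every limit point'' in Theorem~\ref{thm:msd} cannot be strengthened to ``the limit''. Take one sample and the $C^1$, semialgebraic, $2$-homogeneous model
\begin{equation}\label{eq:osc}
z(a,b)=a_+^2-(b-a/2)_+^2-(-b-a/2)_+^2.
\end{equation}

\begin{theorem}\label{thm:osc}
Run Signum on \eqref{eq:osc} from any point with $a_0/2<b_0<a_0$, under (LR1) and (LR2). Then $\Lc\to0$, but $\liminf b_t/a_t\le-\frac12$ and $\limsup b_t/a_t\ge\frac12$. The same holds for Muon on a $2\times2$ weight matrix with diagonal $(a,b)$.
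\end{theorem}

Finally, the constant $c$ in (LR2) cannot be increased.

\begin{proposition}\label{prop:sharp}
Let $L\ge1$, $z_1=a_+^L$ and $z_2=(2a+b)_+^L$. Use the exponential loss and the $\ell_2$ norm, so that $\Phi=\gamma^*=1$. Suppose $\liminf L\eta\tau^{L-1}>c$. For all large $a_0$, normalized MSD started at $(a_0,0)$ satisfies (i) and converges in direction to a non-KKT direction.
\end{proposition}

\section{Main Proof Ideas}

\subsection{A Monotone Margin for Momentum}

The earlier analysis shows that the momentum is asymptotically equal to the gradient. At a ReLU kink this can fail, because the gradient jumps while the momentum is continuous. Our proof of Theorem~\ref{thm:msd} never compares the two.

Let $R_t=1+\norm{\theta_0}+\int_0^t\nu$, which bounds $\norm{\theta_t}$. The gap $D_t=R_t\dual{m_t}-\ip{m_t}{\theta_t}\ge0$ measures the misalignment of the parameters with the \emph{momentum}. For normalized MSD, set
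\begin{equation}\label{eq:E}
E_t=\Lc(\theta_t)+\frac{\eta(t)}{cR_t}D_t,\qquad \Gamma_t=\frac{\log(\ell(0)/E_t)}{\Phi R_t^L}.
\end{equation}
The soft margin $\Gamma$ is non-decreasing once $\Phi\gamma^*\frac d{dt}R^L\le c$. Under (LR2), its growth also controls $D$. Since $\Gamma$ is bounded, the momentum must align with the parameters.

The same condition makes the loss decay more slowly than the momentum forgets. The momentum is then essentially a positive combination of subgradients taken at nearby directions. Such combinations are exactly what the KKT conditions allow.

\subsection{Approximate Steepest Descent}

On smooth models, Adam is an approximate steepest descent method in the sense of Gronich and Vardi (2026a). Its errors vanish but need not be integrable, so we do not obtain a monotone margin. We show instead that the margin rises by a definite amount near each non-KKT limit point. It can therefore cross a level downwards infinitely often only if that level is the margin of a KKT direction. Definability leaves finitely many such levels, and this forces convergence.

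\subsection{Kinks and Flat Regions}

In \eqref{eq:relu}, Adam crosses the kink $a=b$ again and again. The oscillating part of the gradient cancels in the first moment but remains in the second, which slows $a$ and $b$ relative to $d$. The kink thus plays a role like that of batching in Baek et al.\ (2025).

In \eqref{eq:osc}, the gradient in $b$ vanishes for $|b|\le a/2$. Normalization keeps $b$ moving at full speed across this region, so it bounces between the two sides.

In Proposition~\ref{prop:sharp}, the direction of the momentum freezes. This is a first-moment counterpart of the second-moment freezing in Gronich and Vardi (2026b).

\section{Conclusion}

Below a sharp learning rate threshold, momentum steepest descent flows have the same KKT guarantee as gradient flow, on the same class of models. Adam has the corresponding guarantee on smooth definable models under (T), and can lose it at a single kink.

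Several questions remain. Our non-smooth theorem concerns flows, and the examples of Parshakova et al.\ (2026) and Lai et al.\ (2026) suggest that a discrete version would need $\beta\to1$. We do not know whether Adam's direction always converges on smooth definable models, or whether (T) can be replaced for Adam by a condition at one time. It would also be useful to describe the limits that Adam does select on deep ReLU networks.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Baek, B., Song, M., Yun, C. (2025). Implicit bias of per-sample Adam on separable data: departure from the full-batch regime. Preprint.

Bena\"im, M., Hofbauer, J., Sorin, S. (2005). Stochastic approximations and differential inclusions. \emph{SIAM J. Control Optim.}

Bernstein, J., Wang, Y.-X., Azizzadenesheli, K., Anandkumar, A. (2018). signSGD: compressed optimisation for non-convex problems. \emph{ICML}.

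Chen, L., Liu, B., Liang, K., Liu, Q. (2024). Lion secretly solves constrained optimization: as Lyapunov predicts. \emph{ICLR}.

Chen, L., Li, J., Liu, Q. (2025). Muon optimizes under spectral norm constraints. Preprint.

Clarke, F. H. (1990). \emph{Optimization and Nonsmooth Analysis}. SIAM.

Davis, D., Drusvyatskiy, D., Kakade, S., Lee, J. D. (2020). Stochastic subgradient method converges on tame functions. \emph{Found. Comput. Math.}

van den Dries, L. (1998). \emph{Tame Topology and O-minimal Structures}. Cambridge University Press.

Fan, C., Schmidt, M., Thrampoulidis, C. (2025). Implicit bias of spectral descent and Muon on multiclass separable data. \emph{NeurIPS}.

Gronich, E., Vardi, G. (2026a). The implicit bias of Adam and Muon on smooth homogeneous neural networks. \emph{ICML}; arXiv:2602.16340.

Gronich, E., Vardi, G. (2026b). Watch your step: Adam's margin maximization bias depends on the learning rate schedule. arXiv:2611.01929.

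Gunasekar, S., Lee, J., Soudry, D., Srebro, N. (2018). Characterizing implicit bias in terms of optimization geometry. \emph{ICML}.

Ji, Z., Telgarsky, M. (2020). Directional convergence and alignment in deep learning. \emph{NeurIPS}.

Jordan, K., et al. (2024). Muon: an optimizer for hidden layers in neural networks. Blog post.

Karimireddy, S. P., Rebjock, Q., Stich, S., Jaggi, M. (2019). Error feedback fixes SignSGD and other gradient compression schemes. \emph{ICML}.

Kingma, D. P., Ba, J. (2015). Adam: a method for stochastic optimization. \emph{ICLR}.

Lai, L., Lin, T., Zhang, J. (2026). Nonsmooth optimization via orthogonalized momentum. arXiv:2609.13677.

Li, J., Tang, X., Zou, D. (2026). The implicit bias of steepest descent with mini-batch stochastic gradient. arXiv:2602.11557.

Lyu, K., Li, J. (2020). Gradient descent maximizes the margin of homogeneous neural networks. \emph{ICLR}.

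Maddison, C. J., Paulin, D., Teh, Y. W., O'Donoghue, B., Doucet, A. (2018). Hamiltonian descent methods. Preprint.

Parshakova, T., Khaled, A., Crawshaw, M., Garrigos, G., Gower, R. M. (2026). Muon does not converge on convex Lipschitz functions. arXiv:2605.08980.

Schechtman, S., Schreuder, N. (2025). The late-stage training dynamics of (stochastic) subgradient descent on homogeneous neural networks. arXiv:2502.05668.

Soudry, D., Hoffer, E., Nacson, M. S., Gunasekar, S., Srebro, N. (2018). The implicit bias of gradient descent on separable data. \emph{JMLR}.

Tsilivis, N., Gronich, E., Kempe, J., Vardi, G. (2025). Flavors of margin: implicit bias of steepest descent in homogeneous neural networks. arXiv:2410.22069.

Wu, Y., Mansouri, M., Zhu, Z. (2026). From spectral to Frobenius: when Muon loses its spectral implicit bias. arXiv:2610.20112.

Xie, S., Li, Z. (2024). Implicit bias of AdamW: $\ell_\infty$-norm constrained optimization. \emph{ICML}.

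Zhang, C., Zou, D., Cao, Y. (2024). The implicit bias of Adam on separable data. \emph{NeurIPS}.
\par}

\appendix

\section{Subgradients and KKT Directions}

Assume (M1) and (M2). The map $\partial z_i$ has nonempty compact convex values, is locally bounded, and has a closed graph (Clarke, 1990). By Theorem B.2 of Lyu and Li (2020),
\[
\partial z_i(r\theta)=r^{L-1}\partial z_i(\theta)\quad(r>0),\qquad \ip h\theta=Lz_i(\theta)\quad(h\in\partial z_i(\theta)).
\]

\begin{lemma}\label{lem:basic}
At any $\theta$, and for any choice of $g$:
\begin{enumerate}
\item[(a)] $\dual g\le C\norm\theta^{L-1}\Lc$.
\item[(b)] $\ip g\theta\ge L\Lc\log(\ell(0)/\Lc)$. If $q\ge0$, also $\ip g\theta\ge L\varphi'(0)\,q\,\Lc$.
\item[(c)] $\log(\ell(0)/\Lc)\le\Phi\max\{q,0\}$, and $\log(\ell(0)/\Lc)\sim\Phi q$ as $q\to\infty$.
\end{enumerate}
Under (T), $g_t$ is bounded and $\dual{g_t}\asymp\norm{\theta_t}^{L-1}\Lc(\theta_t)$.
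\end{lemma}

\begin{proof}
Part (a) follows from $|\ell'|\le\Phi\ell$ and homogeneity. For (b), we have $\ip g\theta=L\sum_i\ell(z_i)\varphi'(z_i)z_i$. Convexity gives $z_i\varphi'(z_i)\ge\varphi(z_i)-\varphi(0)\ge\log(\ell(0)/\Lc)$, and also $z_i\varphi'(z_i)\ge q\varphi'(0)$ when $q\ge0$. Part (c) follows from $\ell(q)\le\Lc\le n\ell(q)$ and $\varphi'\uparrow\Phi$.

Under (T) we have $q\gtrsim\norm\theta^L$, so (a) and (b) give the two-sided estimate. Boundedness follows from $\Lc\le n\ell(0)e^{-\varphi'(0)q}$.
\end{proof}

Define the compact convex set
\[
\Lambda(\xi)=\operatorname{conv}\bigcup_{i:\,z_i(\xi)=q(\xi)}\partial z_i(\xi).
\]

\begin{lemma}\label{lem:kkt}
Let $\norm\xi\le1$ and $q(\xi)>0$. Every $h\in\Lambda(\xi)$ satisfies $\dual h\ge\ip h\xi=Lq(\xi)$. Equality holds for some $h\in\Lambda(\xi)$ if and only if $\xi$ is a KKT direction.
\end{lemma}

\begin{proof}
The first claim is immediate, and equality forces $\norm\xi=1$. Let $\norm\xi=1$ and $\hat\xi=\xi/q(\xi)^{1/L}$. The sums $\sum_i\lambda_ih_i$ permitted by complementary slackness at $\hat\xi$ are the nonnegative multiples of elements of $\Lambda(\xi)$. The set $\partial\frac12\norm{\hat\xi}^2$ consists of the $k$ with $\ip k\xi=\dual k=\norm{\hat\xi}$. These two sets meet exactly when equality holds for some $h$.
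\end{proof}

For a trajectory $\dot\theta=\nu u$, Appendices~\ref{app:msd} and~\ref{app:adam} use the notation
\[
R_t=1+\norm{\theta_0}+\int_0^t\nu,\quad \lambda_t=\frac{\nu_t}{R_t},\quad \xi_t=\frac{\theta_t}{R_t},\quad
w_t=R_t^{L-1}\sum_i|\ell'(z_i(\theta_t))|,\quad \bar g_t=\frac{g_t}{w_t}.
\]

\begin{lemma}\label{lem:usc}
Suppose $R_t\to\infty$ and $\xi_t$ is bounded. Then $\bar g_t$ is bounded. If $q(\bar\xi)>0$ and $\delta>0$, there are a neighborhood $U$ of $\bar\xi$ and a time $T$ such that $\operatorname{dist}(\bar g_t,\Lambda(\bar\xi))\le\delta$ whenever $t\ge T$ and $\xi_t\in U$.
\end{lemma}

\begin{proof}
The vector $\bar g_t$ is a convex combination of elements of the sets $\partial z_i(\xi_t)$, with weights proportional to $|\ell'(z_i(\theta_t))|$. Hence it is bounded. Take any sequence $t\to\infty$ along which $\xi_t\to\bar\xi$. If $z_i(\bar\xi)>q(\bar\xi)$, the weight of $i$ is eventually at most
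\[
\frac{\Phi}{\varphi'(0)}\exp\big(-\varphi'(0)R_t^L(z_i(\xi_t)-q(\xi_t))\big)\to0.
\]
For the other indices, limits of elements of $\partial z_i(\xi_t)$ lie in $\partial z_i(\bar\xi)\subseteq\Lambda(\bar\xi)$. So the distance tends to zero along every such sequence, which is the claim.
\end{proof}

\begin{lemma}\label{lem:sard}
Under (M1-Smooth), (M2) and (M3), $q$ takes finitely many values on KKT directions.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:kkt}, the KKT directions form a definable set. A definable set is a finite union of connected $C^1$ submanifolds (cell decomposition; van den Dries, 1998). It thus suffices to show that $q$ is constant along any $C^1$ path $\xi(s)$ of KKT directions.

Fix $s$ at which $q(\xi(\cdot))$ is differentiable, and take $h\in\Lambda(\xi(s))$ with $\dual h=\ip h{\xi(s)}$. If $z_i(\xi(s))=q(\xi(s))$, then $z_i-q$ is minimal at $s$, so $z_i$ and $q$ have the same derivative there. Therefore $\frac d{ds}q(\xi(s))=\ip h{\xi'(s)}$. This vanishes, because $\ip h{\xi(\cdot)}$ is maximal at $s$. A locally Lipschitz function with zero derivative almost everywhere is constant.
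\end{proof}

\section{Proof Details: Momentum Steepest Descent}\label{app:msd}

We work under the assumptions of Theorem~\ref{thm:msd}. Since $\eta$ may jump, we need a convention. Call a locally bounded function $F$ \emph{upper Lipschitz} if on each compact interval $F_t-F_s\le C(t-s)$ for $s\le t$. Then $Ct-F_t$ is monotone, so $F$ is differentiable almost everywhere and $F_t-F_s\le\int_s^t\dot F$.

This class contains $\eta$. It is closed under sums, under multiplication by nonnegative locally Lipschitz functions, and under applying non-decreasing locally Lipschitz functions. Hence $H,E,-\Gamma$ and $-Z$ below are upper Lipschitz where we use them, and their differential inequalities can be integrated.

\subsection{Energy Identities}

Put
\[
\mu=\dual m,\qquad S=\ip g\theta,\qquad P=\ip m\theta,\qquad D=R\mu-P\in[0,2R\mu].
\]
The functions $\theta,m,\mu,P,D$ and $\Lc$ are locally Lipschitz in time.

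\begin{lemma}\label{lem:id}
We have
\begin{gather}
\dot\Lc=-\nu\ip ug,\qquad \dot P=c(S-P)+\nu\mu,\qquad \dot D=c\big(R\ip ug-S-D\big),\label{eq:id}\\
\dot H\le-\nu\mu\le-cK.\label{eq:H}
\end{gather}
Moreover, $H\lesssim A_c[\Lc]$.
\end{lemma}

\begin{proof}
The formula for $\dot\Lc$ is (M1). The formula for $\dot P$ follows from $\dot m=c(g-m)$ and $\ip um=\mu$. The function $s\mapsto\mu_s-\ip{u_t}{m_s}$ is nonnegative and vanishes at $t$, so
\[
\dot\mu=\ip u{\dot m}=c(\ip ug-\mu).
\]
Substituting in $\dot D=\nu\mu+R\dot\mu-\dot P$ gives the third formula.

In both cases $\dot\eta\le0$ yields $\dot K\le\nu\dot\mu/c=\nu(\ip ug-\mu)$. Also $\nu\mu$ equals $cK$ in the normalized case and $2cK$ in the unnormalized case. This proves \eqref{eq:H}.

Thus $\dot H\le c(\Lc-H)$, and so $H_t\le H_0e^{-ct}+A_c[\Lc](t)$. Since $\Lc>0$, we have $e^{-ct}\lesssim A_c[\Lc](t)$.
\end{proof}

\begin{lemma}\label{lem:decay}
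Conditions (i) and (ii) are equivalent, and they imply $H\to0$ and $R\to\infty$.
\end{lemma}

\begin{proof}
Since $H$ is non-increasing and $\ell(q)\le H$, (i) implies (ii).

Assume (ii). Lemma~\ref{lem:basic}(b) gives $S\gtrsim\Lc$. Together with $\nu\mu\ge cK$, this gives $\dot P\ge c(\delta H-P)$ for some $\delta>0$ and all large $t$. Suppose $\lim H>0$. Then $P\gtrsim1$, so $-\dot H\ge\nu\mu\ge\lambda P\gtrsim\lambda$. As $\lambda=\frac d{dt}\log R$, it follows that $R$ is bounded. But then $\mu\ge P/R\gtrsim1$ and $\nu\gtrsim\eta$, which forces $R\to\infty$.

This contradiction shows $H\to0$, which implies (i). It also gives $q\to\infty$, so $R\ge\norm\theta\to\infty$.
\end{proof}

\subsection{Monotonicity of the Margin}

Assume (ii) from now on. Let $E=\Lc+\lambda D/c$ in the normalized case and $E=H$ in the unnormalized case. Put $Y=\log(\ell(0)/E)$ and $\Gamma=Y/(\Phi R^L)$.

\begin{lemma}\label{lem:mono}
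\begin{enumerate}
\item[(a)] $\Lc\le E\lesssim A_c[\Lc]$.
\item[(b)] $\Gamma$ is eventually non-decreasing, with limit $\gamma_\infty\in(0,\gamma^*]$, and $\int^\infty\lambda D/(ER^L)\,dt<\infty$.
\item[(c)] There is $\kappa\in(0,c)$ with $\Phi\gamma^*\frac d{dt}R^L\le\kappa$ for all large $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
In both cases $\Lc\le E\le2H$. This gives (a) and $Y\to\infty$. By Lemma~\ref{lem:basic}, for large $t$,
\begin{equation}\label{eq:S}
S\ge L\Lc Y,\qquad 0<\Gamma_t\le q(\xi_t)\le\gamma^*.
\end{equation}
Since $\dot\Gamma=(\dot Y-L\lambda Y)/(\Phi R^L)$, part (b) follows once we find $\delta>0$ with
\begin{equation}\label{eq:goal}
\dot Y\ge\lambda\,(LY+\delta D/E)\quad\text{for all large }t.
\end{equation}

\emph{Normalized case.} Here $R\sim\tau$, so (c) is (LR2). The function $\lambda=\eta/R$ is non-increasing and $D\ge0$. Hence \eqref{eq:id} gives
\[
\dot E\le-\eta\ip ug+\lambda\big(R\ip ug-S-D\big)=-\lambda(S+D).
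\]
By \eqref{eq:S} and $\Lc=E-\lambda D/c$,
\[
S+D\ge LYE+(1-L\lambda Y/c)D.
\]
Finally, $L\lambda Y=\Phi\Gamma\frac d{dt}R^L\le\kappa$. As $\dot Y=-\dot E/E$, we obtain \eqref{eq:goal} with $\delta=1-\kappa/c$.

\emph{Unnormalized case.} Choose $T$ after which $Y\ge2$ and \eqref{eq:S} holds, and let $Z=P-LHY$. The derivative of $H\log(\ell(0)/H)$ with respect to $H$ is $Y-1>0$. Also $-\dot H\ge2cK$. Therefore
\begin{align*}
\dot Z&\ge c\big(LY(H-K)-P\big)+\nu\mu+2cLK(Y-1)\\
&=-cZ+\nu\mu+cLK(Y-2)\ \ge\ -cZ+\nu\mu.
\end{align*}
By Cauchy--Schwarz and $\nu=\eta\mu$,
\[
(R_t-R_T)^2\le\int_T^te^{cs}\nu\mu\,ds\cdot\int_T^\infty e^{-cs}\eta\,ds.
\]
The last integral is finite and $R\to\infty$, so $e^{ct}Z_t\to\infty$. Thus $P\ge LHY$ eventually, and then
\[
\dot Y\ge\frac{\nu\mu}H=\lambda\,\frac{P+D}H\ge\lambda\Big(LY+\frac DH\Big).
\]
This is \eqref{eq:goal}.

It remains to prove (c) in this case. By (b), $\Lc$ is exponentially small in $R^L$, so $R^{L-1}\dual g\to0$ by Lemma~\ref{lem:basic}(a). In particular $g$, $m$ and $\nu$ are bounded. Since $R\ge1$, we get $R_t\le R_s(1+C(t-s))$ for $s\le t$. Dominated convergence now gives
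\[
R_t^{L-1}\mu_t\le\int_0^tce^{-cr}(1+Cr)^{L-1}R_{t-r}^{L-1}\dual{g_{t-r}}\,dr\to0.
\]
Hence $\frac d{dt}R^L=L\eta\mu R^{L-1}\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:msd}}

Clearly (iii) implies (ii). By Lemma~\ref{lem:decay}, it remains to derive (iii) and the rates from (ii). We have $\norm{\xi_t}\le1$ and $\norm{\theta_t-\theta_s}\le R_t-R_s$, so
\begin{equation}\label{eq:move}
\norm{\xi_t-\xi_s}\le2(1-R_s/R_t)\qquad(s\le t).
\end{equation}

\paragraph{Step 1: the distant past is forgotten.}
Fix $\eps\in(0,1)$. Split $[0,t]$ into the far part $F_t=\{s:R_s\le(1-\eps)R_t\}$ and the near part $N_t=[0,t]\setminus F_t$. Note that $\inf N_t\to\infty$. By Lemma~\ref{lem:mono}(c),
\[
\Phi\gamma_\infty(R_t^L-R_s^L)\le\kappa(t-s)+O(1)\qquad(0\le s\le t).
\]
In particular there is $\delta>0$ such that $t-s\ge\delta R_t^L$ on $F_t$ for large $t$.

Since $\Gamma$ is locally bounded and converges, $\sup_{s\le t}|\Gamma_s-\gamma_\infty|R_s^L=o(R_t^L)$. Thus, uniformly in $s\le t$,
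\[
\Lc_s/E_t\le E_s/E_t=e^{Y_t-Y_s}\le\exp\big(\kappa(t-s)+o(R_t^L)\big).
\]
Integrating over $F_t$,
\begin{equation}\label{eq:far}
\int_{F_t}ce^{-c(t-s)}\Lc_s\,ds\le E_t\exp\big(-(c-\kappa)\delta R_t^L+o(R_t^L)\big)=o(E_t).
\end{equation}
With Lemma~\ref{lem:mono}(a), this gives
\begin{equation}\label{eq:near}
\int_{N_t}ce^{-c(t-s)}\Lc_s\,ds\gtrsim E_t.
\end{equation}

\paragraph{Step 2: $q(\xi_t)\to\gamma_\infty$.}
By \eqref{eq:near}, some $s\in N_t$ has $\Lc_s\gtrsim E_t$. Lemma~\ref{lem:basic}(c) gives $q(\theta_s)\le(\gamma_\infty+o(1))R_t^L$, so $q(\xi_s)\le(1-\eps)^{-L}\gamma_\infty+o(1)$. Also $\norm{\xi_t-\xi_s}\le2\eps$, and $q$ is Lipschitz on the unit ball. Letting $\eps\to0$ yields $\limsup q(\xi_t)\le\gamma_\infty$. The matching lower bound is in \eqref{eq:S}.

\paragraph{Step 3: the momentum is nearly a subgradient.}
Let $M_t=A_c[w](t)$. Then $m_t/M_t$ is the average of $\bar g_s$ under the probability density $ce^{-c(t-s)}w_s/M_t$ on $[0,t]$. For large $s$ we have $w_s\ge\varphi'(0)R_s^{L-1}\Lc_s$. So \eqref{eq:near} with $\eps=\frac12$ gives
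\begin{equation}\label{eq:M}
M_t\gtrsim R_t^{L-1}E_t.
\end{equation}
For all $s\le t$ we have $w_s\le\Phi R_t^{L-1}\Lc_s$. By \eqref{eq:far}, the density therefore gives mass $o(1)$ to $F_t$, for each fixed $\eps$.

Suppose $t_k\to\infty$ and $\xi_{t_k}\to\bar\xi$, so that $q(\bar\xi)=\gamma_\infty>0$. On $N_{t_k}$ we have $\norm{\xi_s-\bar\xi}\le2\eps+o(1)$. Apply Lemma~\ref{lem:usc} and the convexity of $\Lambda(\bar\xi)$, letting $k\to\infty$ and then $\eps\to0$. This gives
\begin{equation}\label{eq:loc}
\operatorname{dist}\big(m_{t_k}/M_{t_k},\Lambda(\bar\xi)\big)\to0.
\end{equation}

\paragraph{Step 4: alignment.}
Let $\bar\xi=\lim\xi_{t_k}$ be any limit point. By Lemma~\ref{lem:mono}(b), $I_k=\int_{t_k}^\infty\lambda D/(ER^L)\,dt\to0$. Choose $\sigma_k>0$ with $\sigma_k\to0$ and $I_k/\sigma_k\to0$.

Consider an interval starting at $t_k$ on which $\log R$ increases by $\sigma_k$. The integral of $\lambda$ over it is $\sigma_k$, so it contains a time $t_k'$ with $D/(ER^L)\le I_k/\sigma_k$. By \eqref{eq:move}, $\xi_{t_k'}\to\bar\xi$. At these times, \eqref{eq:M} gives
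\[
0\le\dual{m/M}-\ip{m/M}{\xi}=\frac D{RM}\lesssim\frac D{ER^L}\to0.
\]
By \eqref{eq:loc} applied to $t_k'$, a subsequence of $m_{t_k'}/M_{t_k'}$ converges to some $h\in\Lambda(\bar\xi)$. This $h$ satisfies $\dual h=\ip h{\bar\xi}$, so $\bar\xi$ is a KKT direction by Lemma~\ref{lem:kkt}.

All limit points of $\xi_t$ are thus unit vectors, and $\norm{\theta_t}/R_t\to1$. Hence $\xi_t$ and $\theta_t/\norm{\theta_t}$ have the same limit points, and $\gamma(\theta_t)\to\gamma_\infty$. The rate for the loss follows from Lemma~\ref{lem:basic}(c). \qed

\section{Proof Details: Adam and Muon-Adam}\label{app:adam}

\subsection{Approximate Steepest Descent}

\begin{proposition}\label{prop:asd}
Assume (M1-Smooth), (M2) and (T). Let $\dot\theta=\nu u$, with $u$ bounded and $\nu\ge0$ locally bounded and eventually positive. Suppose
\[
R_t\to\infty,\qquad \limsup\norm{\xi_t}\le1,\qquad \ip{u_t}{g_t}\ge(1-o(1))\dual{g_t}.
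\]
If (M3) holds or $\theta_t/\norm{\theta_t}$ converges, then (iii) holds.
\end{proposition}

\begin{proof}
Now let $Y=\log(\ell(0)/\Lc)$ and $\Gamma=Y/(\Phi R^L)$. By Lemma~\ref{lem:basic},
\[
\dot Y=\nu\ip ug/\Lc\gtrsim\nu\norm\theta^{L-1}\gtrsim\nu,
\]
so $\Lc\to0$. Since $Y\le\Phi\gamma^*\norm\theta^L$, we also get $\frac d{dt}Y^{1/L}\gtrsim\nu$, and hence $\Gamma\gtrsim1$. Lemma~\ref{lem:basic}(c) gives $\Gamma_t-q(\xi_t)\to0$. Moreover $w\sim\Phi R^{L-1}\Lc$, because every $z_i\to\infty$.

Use $s=\log R$ as the time variable. Then $d\xi/ds=u-\xi$ is bounded, and
\[
\frac{d\Gamma}{ds}=\frac{\ip ug}{\Phi R^{L-1}\Lc}-L\Gamma\ \ge\ \dual{\bar g}-Lq(\xi)-o(1).
\]
Suppose $s_k\to\infty$ and $\xi(s_k)\to\bar\xi$, where $\bar\xi$ is not a KKT direction. We have $\norm{\bar\xi}\le1$ and $q(\bar\xi)>0$. By Lemma~\ref{lem:kkt},
\[
2\delta:=\min_{h\in\Lambda(\bar\xi)}\dual h-Lq(\bar\xi)>0.
\]
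By Lemma~\ref{lem:usc}, $d\Gamma/ds\ge\delta$ whenever $s$ is large and $\xi(s)$ is near $\bar\xi$. Therefore, for every sufficiently small $\sigma>0$,
\begin{equation}\label{eq:rise}
\liminf_k q(\xi(s_k+\sigma))\ge q(\bar\xi)+\delta\sigma.
\end{equation}

Consider the limit points of $\xi$ that are KKT directions. On them $q$ takes finitely many values. Under (M3) this is Lemma~\ref{lem:sard}, and under directional convergence there is at most one such point.

Suppose $q(\xi(s))$ does not converge. Choose $v$ outside this finite set and $v'$ with $\liminf q(\xi)<v'<v<\limsup q(\xi)$. There are intervals $[s_k,s_k']$ with $s_k\to\infty$ on which $q(\xi)$ starts at $v$, stays at most $v$, and ends at $v'$. Their lengths are bounded below, because $q(\xi(s))$ is Lipschitz. Along a subsequence, $\xi(s_k)\to\bar\xi$ with $q(\bar\xi)=v$. This $\bar\xi$ is not a KKT direction, which contradicts \eqref{eq:rise}.

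So $q(\xi(s))$ converges, and \eqref{eq:rise} now excludes every non-KKT limit point. In particular $\norm{\xi}\to1$, and (iii) follows.
\end{proof}

\subsection{Momentum Estimates}

In discrete time, interpolate $\theta$ linearly, and hold $\eta,\nu,u$ and the moving averages constant on $[k,k+1)$. Then $\dot\theta=\nu u$. We set $g_t=-\nabla\Lc(\theta_t)$ for all real $t$. In both time settings, $\hat A_c[F](t)=\int F_s\,d\pi_t(s)$ for a probability measure $\pi_t$ on $[0,t]$ with
\begin{equation}\label{eq:tail}
\pi_t([0,t-r])\le Ce^{-cr}\qquad(t\ge1,\ 0\le r\le t).
\end{equation}
Gronich and Vardi (2026a) prove the next estimate for flows under directional convergence. Uniform continuity of the gradients makes that assumption unnecessary.

\begin{lemma}\label{lem:track}
Assume (M1-Smooth), (M2), (LR3), (T) and $\norm{\dot\theta}\le C\eta$. For every $c>0$,
\[
\hat A_c[g]=g+o(\dual g),\qquad \hat A_c[g^2]=g^2+o(\dual g^2).
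\]
\end{lemma}

\begin{proof}
For large $t$, write $g=\sum_ia_i\nabla z_i(\theta/\norm\theta)$ with $a_i=|\ell'(z_i)|\norm\theta^{L-1}$. Lemma~\ref{lem:basic} gives $\sum_ia_i\asymp\dual g$. By (LR3), $|\dot z_i|\lesssim\eta\tau^{L-1}\to0$ and $\norm{\dot\theta}/\norm\theta\to0$. The derivative of $\log|\ell'|$ is $\varphi''/\varphi'-\varphi'$, which is bounded on $[0,\infty)$. Hence $\frac d{dt}\log a_i\to0$, and the speed of $\theta/\norm\theta$ tends to zero.

Each $\nabla z_i$ is uniformly continuous on the unit sphere. So for each fixed $r$,
\[
\sup_{t-r\le s\le t}\dual{g_s-g_t}=o(\dual{g_t}).
\]
The same derivative bound, with the boundedness of $g$ on an initial interval, gives $\dual{g_s}\le Ce^{c(t-s)/4}\dual{g_t}$ for all $s\le t$ and large $t$. By \eqref{eq:tail}, the times $s\le t-r$ contribute a relative error $O(e^{-cr/2})$ to either average. Let $t\to\infty$ and then $r\to\infty$.
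\end{proof}

Versions of the following bound appear in Xie and Li (2024), Zhang et al.\ (2024) and Gronich and Vardi (2026a). We give a short proof covering both time settings.

\begin{lemma}\label{lem:speed}
Each Adam coordinate satisfies $|u_t[j]|\le C(c_1,c_2)$. If $g$ is bounded and (LR1) holds, then $|\theta_t[j]|\le(1+o(1))\tau(t)$.
\end{lemma}

\begin{proof}
Let $v_i=A_{c_i}[g[j]^2]$ for $i=1,2$. If $v_2\equiv0$, the coordinate never moves. Otherwise $v_2$ stays positive once it becomes positive, and we put $\rho=v_1/v_2$. Comparing kernels shows $\rho\le C(c_1,c_2)$. Jensen's inequality and $A_{c_2}[1]\le A_{c_1}[1]$ give $u[j]^2\le\rho$. This proves the first claim.

Fix $T$ large. We claim that $\int_T^t(\rho-1)$ is bounded above. If $c_1=c_2$, then $\rho=1$. Otherwise let $b_i=1/c_i$ in continuous time and $b_i=\beta_i/(1-\beta_i)$ in discrete time, and put $\zeta=b_2v_2-b_1v_1$. This is the convolution of $g[j]^2$ with $e^{-c_2r}-e^{-c_1r}$, respectively with $\beta_2^{r+1}-\beta_1^{r+1}$. So $\zeta$ is positive and bounded. In continuous time $\dot\zeta=v_1-v_2$, and hence
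\[
\frac d{dt}\log\zeta=\frac{\rho-1}{b_2-b_1\rho}\ge\frac{\rho-1}{b_2-b_1}.
\]
In discrete time $\zeta_k-\zeta_{k-1}=v_{1,k}-v_{2,k}$. The same lower bound then holds for $\log(\zeta_k/\zeta_{k-1})\ge(\zeta_k-\zeta_{k-1})/\zeta_k$. Integrating or summing proves the claim.

On $[T,t]$, the non-increasing function $\eta$ is a positive mixture of indicators of intervals $[T,t']$, with total weight at most $\eta(T)$. So $\int_T^t\eta(\rho-1)$ is also bounded above. Therefore
\[
\int_T^t\eta\,|u[j]|\le\frac12\int_T^t\eta(1+\rho)\le\tau(t)+O(1).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:adam}}

In cases (a) and (b), take $\nu=\eta$. The Muon block is then normalized MSD for the norm $\eta_M^{-1}\norm\cdot_{\rm msp}$. In all cases $g$ is bounded by Lemma~\ref{lem:basic}, and $u$ is bounded by its definition or by Lemma~\ref{lem:speed}. So $\norm{\dot\theta}\le C\eta\to0$. In discrete time, this also carries (T) from the iterates to their interpolation. Thus Lemma~\ref{lem:track} applies.

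For an MSD block, with its own dual norm and with $\hat m=\hat A_c[g]$,
\[
\ip{u^M}{g^M}\ge\dual{g^M}-2\dual{\hat m^M-g^M}=\dual{g^M}-o(\dual g).
\]
For an Adam coordinate, $u[j]\sqrt{\hat A_{c_2}[g[j]^2]}=\hat A_{c_1}[g[j]]$. Since $u[j]$ is bounded, this gives $u[j]\,|g[j]|=g[j]+o(\dual g)$. Multiplying by the sign of $g[j]$,
\[
u[j]g[j]=|g[j]|+o(\dual g).
\]
The dual of a maximum of block norms is the sum of their duals. Adding over blocks gives $\ip ug\ge(1-o(1))\dual g$.

If $\nu=\eta$, then $R\to\infty$. For unnormalized MSD, $\nu\sim\eta\dual g$, which is eventually positive. If $R$ were bounded, then $\theta$ would be bounded and $\dual g\gtrsim1$ by Lemma~\ref{lem:basic}, contradicting $\tau\to\infty$.

Finally, $\limsup\norm{\xi_t}\le1$. This follows from the triangle inequality on an MSD block and from Lemma~\ref{lem:speed} on an Adam block. Proposition~\ref{prop:asd} completes the proof. \qed

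\section{Proof Details: Counterexamples}

\subsection{Proof of Theorem~\ref{thm:relu}}

Rescale time so that $c_1=1$ and $c_2\le1$. The schedule is still bounded and smooth, with $\eta\to0$, $\dot\eta/\eta\to0$ and $\tau\to\infty$. With $\omega=e^{-z}$,
\[
g=\omega\,(\eps-s,\ \eps+s,\ \eps^2),
\]
where $s_t\in[-1,1]$ equals $\operatorname{sign}(a_t-b_t)$ off the kink $a=b$. All constants in $O(\eps)$ below are absolute.

\paragraph{Step 1: slowly varying factors.}
Put
\[
M_1=A_1[\omega],\quad M_2=A_{c_2}[\omega^2],\quad \alpha_1=\frac\omega{M_1},\quad \alpha_2=\frac{c_2\omega^2}{M_2},\quad \nu=\eta\,\frac{\hat A_1[\omega]}{\sqrt{\hat A_{c_2}[\omega^2]}}.
\]
By the first claim of Lemma~\ref{lem:speed}, $|\frac d{dt}\log\omega|\le C\eta$. So $|\log(\omega_{t-r}/\omega_t)|$ tends to zero for fixed $r$, and is at most $C'+c_2r/4$. Dominated convergence gives $\alpha_1\to1$, $\alpha_2\to c_2$ and $\nu/\eta\to1$.

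Since $\dot M_i/M_i=\alpha_i-c_i\to0$, we also get $\dot\alpha_i\to0$ and $\dot\nu/\nu\to0$. These limits use only the bound on $\frac d{dt}\log\omega$, so they are uniform over initial points and trajectories. Fix $T$ after which $|\alpha_i-c_i|$, $|\dot\alpha_i|$ and $|\dot\nu/\nu|$ are all at most $\eps$.

\paragraph{Step 2: motion across the kink.}
Let $s_1=A_1[\omega s]/M_1$ and $s_2=A_{c_2}[\omega^2s]/M_2$. Both lie in $[-1,1]$, and
\[
\dot s_i=\alpha_i(s-s_i).
\]
Put $k(r)=(1+\eps^2-2\eps r)^{-1/2}$. As long as the kink has been met only finitely often, $s^2=1$ almost everywhere, and so
\begin{equation}\label{eq:vel}
\dot a=\nu(\eps-s_1)k(s_2),\qquad \dot b=\nu(\eps+s_1)k(-s_2),\qquad \dot d=\nu.
\end{equation}
Define $B(r)=k(r)+k(-r)$ and $\psi(r)=\eps(k(r)-k(-r))/B(r)$. On $[-1,1]$, the functions $B-2,B',\psi,\psi',\psi''$ are $O(\eps)$. Also $\psi(0)=0$ and $\psi(1)=\eps^2$. Set
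\[
U=s_1-\psi(s_2),\qquad X=\frac{a-b}{\nu B(s_2)},\qquad F_\pm=\alpha_1(1\mp\psi(s_2))-\alpha_2\psi'(s_2)(1\mp s_2).
\]
Then $\dot a-\dot b=-\nu B(s_2)U$. For $t\ge T$ and off the kink, differentiation gives
\[
\dot X=-U+O(\eps)X,\qquad \dot U=sF_s-\alpha_1U,
\]
with $F_\pm=1+O(\eps)$ and $\dot F_\pm=O(\eps)$.

Consider the function
\[
V=\tfrac12U^2+\tfrac12(U-X)^2+2F_s|X|,
\]
which is continuous across the kink. Up to errors $O(\eps)(U^2+X^2+|X|)$, its three terms have derivatives
\[
sF_sU-U^2,\qquad sF_sU-|X|,\qquad -2sF_sU.
\]
Let $\eps$ be small. On $\{V\le1\}$ we have $|X|\le1$ and $\frac12(U^2+|X|)\le V\le4(U^2+|X|)$. There $\dot V=-(1+O(\eps))(U^2+|X|)$, so
\begin{equation}\label{eq:V}
-3V\le\dot V\le-V/8.
\end{equation}

\paragraph{Step 3: the trajectory never rests on the kink.}
Before the first visit to the kink, $s_1=s_2=1$ and $\dot a-\dot b=-2\nu$. So there is a first visit $t_1$. The speed is bounded uniformly, so $t_1\ge T$ once $a_0-b_0$ is large. At $t_1$ we have $V=U^2=(1-\eps^2)^2\in(0,1)$.

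Suppose $t_1<\dots<t_j$ are the only visits up to time $t_j$. By \eqref{eq:V}, $V$ stays below $1$ and
\[
U(t_j)^2=V(t_j)\ge V(t_1)e^{-3(t_j-t_1)}>0.
\]
Adam's velocity is continuous for $t>0$ whatever subgradients are chosen, and $\dot a-\dot b\ne0$ at $t_j$. So the trajectory leaves the kink at once.

If it returns at $t_{j+1}$, Rolle's theorem gives a zero of $U$ in between. Since $\dot U$ is bounded, $t_{j+1}-t_j\ge|U(t_j)|/C$. Visits therefore cannot accumulate in finite time. Thus \eqref{eq:vel} holds for all $t>0$, and \eqref{eq:V} holds after $t_1$.

Between visits, $s$ is constant and all coordinates of $g$ are nonzero. Adam is then a Volterra equation with bounded speed, whose right side is locally Lipschitz in the past path for the supremum norm. Picard iteration on the successive intervals gives existence and uniqueness.

\paragraph{Step 4: the limit.}
By \eqref{eq:V}, $U\to0$. Let $\zeta=s_2-c_2s_1$. Then
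\[
\dot\zeta=c_2(s_1-s_2)+o(1)=-c_2\zeta+c_2(1-c_2)s_1+o(1).
\]
Hence $\limsup|\zeta|\le(1-c_2)\limsup|s_1|$. For small $\eps$, it follows that
\[
\limsup|s_2|\le\limsup|s_1|=\limsup|\psi(s_2)|\le\tfrac12\limsup|s_2|.
\]
So $s_1,s_2\to0$. By \eqref{eq:vel}, $\theta_t/\tau(t)\to(\eps k(0),\eps k(0),1)$, which is the stated direction. Its margin is $\eps^2+2\eps^2k(0)\in(0,3\eps^2]$, and so $\Lc\to0$.

The optimal margin is $\gamma^*=2\eps+\eps^2$, attained only at $(1,1,1)$. Every subgradient $h=(\eps-s,\eps+s,\eps^2)$ has $\norm h_1\ge\gamma^*$. By Lemma~\ref{lem:kkt}, $(1,1,1)$ is the only KKT direction.

For Signum, $z(\theta_0)>0$ gives $H_0=\Lc(\theta_0)<\ell(0)$. Theorem~\ref{thm:msd} then gives convergence in direction to $(1,1,1)$. \qed

\subsection{Proof of Theorem~\ref{thm:osc}}

We have $\partial_az\ge0$ everywhere, with strict inequality when $a>0$. So the momentum of $a$ is positive for $t>0$, and $a=a_0+\tau$. Also $|b|\le b_0+\tau<a$. Thus $\frac34a^2\le z\le a^2$ and $\Lc\to0$.

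Here $\gamma^*=1$, so (LR2) gives $\Phi a^2\le\kappa t$ eventually, for some $\kappa<c$. Hence
\[
e^{ct}|\ell'(z)|\ge\varphi'(0)\ell(0)e^{ct-\Phi a^2}\to\infty.
\]
Let $B_t$ be $e^{ct}$ times the momentum of $b$. Then
\[
\dot B=2ce^{ct}|\ell'(z)|\,\big[(-b-a/2)_+-(b-a/2)_+\big].
\]
We construct times $t_j$ at which $B=0$ and $(-1)^jb>a/2$, starting from $t_0=0$. By symmetry, suppose $j$ is even. Then $B<0$ just after $t_j$. While $B<0$ we have $\dot b=-\eta$, so $-b-a/2$ increases at rate $\eta/2$.

If $B$ stayed negative forever, we would get $\dot B\to+\infty$, which is impossible. Let $t_{j+1}$ be its next zero. Since $B$ can increase only where $-b-a/2>0$, this quantity is positive somewhere in $(t_j,t_{j+1})$. It is increasing, so it is positive at $t_{j+1}$, which completes the induction.

Between consecutive $t_j$, the coordinate $b$ travels at least $a_0$ at bounded speed. So $t_j\to\infty$, and the claim for Signum follows.

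For Muon, the gradient and the momentum are diagonal matrices. Orthogonalizing a diagonal matrix takes the sign of each entry, so $(a,b)$ follows the same trajectory. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

For large $a_0$ we have $H_0=\Lc(\theta_0)<1$, so (i) holds. Write $e^{ct}m_t=I_1(t)(1,0)+I_2(t)(2,1)$, where $I_1(0)=I_2(0)=0$. Both coefficients are non-decreasing, and positive for $t>0$. Hence $0\le\dot b\le\dot a$, so $a\ge a_0$ and $0\le b\le a$. Explicitly,
\[
\dot I_1=cLe^{ct}a^{L-1}e^{-a^L},\qquad \dot I_2=cLe^{ct}(2a+b)^{L-1}e^{-(2a+b)^L}.
\]
It follows that $I_2\le\delta I_1$ with $\delta=3^{L-1}e^{-a_0^L}$. Therefore $\dot b\le\delta\dot a$ and $\dot a\ge\eta/\sqrt{1+\delta^2}$.

The hypothesis gives $\liminf\tau^L/t>c$. For large $a_0$ we thus have $\liminf a^L/t>c$, so $I_1$ and $I_2$ converge to finite positive limits. Then $u_t$, and with it $\theta_t/\norm{\theta_t}_2$, converges to a unit vector $\bar\xi$ with both coordinates positive.

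At $\bar\xi$ we have $z_1<z_2$, so $\Lambda(\bar\xi)$ is a single positive multiple of $(1,0)$. This vector is not parallel to $\bar\xi$. By Lemma~\ref{lem:kkt}, $\bar\xi$ is not a KKT direction. \qed

\end{document}
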